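\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\numberwithin{equation}{section}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Y}{\mathcal{Y}}
\title{Exact conditions for posterior propriety under arbitrary outliers in normal mixture Fay-Herriot models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} Chakraborty, Datta and Mandal gave sufficient conditions for posterior propriety in a Fay-Herriot model whose random effects follow a two-component normal mixture. This article treats any number of components and a stronger property. We call the posterior $k$-uniformly proper if it is proper and the regression coefficients and the smallest model variance stay bounded in posterior probability when any $k$ direct estimates are replaced by arbitrary values. For every $k\ge0$, every design and a class of priors with polynomial tails, we obtain conditions that are both necessary and sufficient. The case $k=0$ is ordinary propriety. The number of outliers tolerated is governed by the record lows of the partial sums of the prior exponents. Two components withstand at most one arbitrary outlier, while an explicit noninformative prior with more components attains the largest number possible for a regression equivariant method. We also determine which posterior moments stay bounded, describe the limiting posterior, and find how unequal in size several outliers may be before the two-component model stops borrowing strength.

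\section{Introduction}

Area-level methods of small area estimation combine a direct survey estimate with a regression prediction fitted to all the areas. Let $y_i$ be the direct estimate of the mean $\theta_i$ of area $i$, and let $x_i$ be an $r\times1$ vector of covariates, $r\ge1$. The model of Fay and Herriot (1979) is
\begin{equation}\label{fh}
y_i=\theta_i+e_i,\qquad \theta_i=x_i^T\beta+v_i,\qquad i=1,\dots,m,
\end{equation}
with independent $e_i\sim N(0,D_i)$ and $v_i\sim N(0,A)$, and known $D_i>0$. Since all areas share the variance $A$, one extreme area can remove the shrinkage from all the others. Heavy-tailed random effects are one remedy; see Datta and Lahiri (1995) and Tang et al.\ (2018). Bhadra and Polson (2026) recently studied tail robustness of the horseshoe version, with the regression coefficients and the global scale held fixed.

Chakraborty et al.\ (2016) took another route, in the tradition of Box and Tiao (1968). They drew $v_i$ from a mixture of $N(0,A_1)$ and $N(0,A_2)$, and used the prior $A_1^{-\alpha_1}A_2^{-\alpha_2}$ on $A_1<A_2$, with $\alpha_1<1<\alpha_2$. Their Theorem 2.1 says that, for a design of full rank, the posterior is proper if
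\begin{equation}\label{cdm}
2-\alpha_1-\alpha_2>0\quad\mbox{and}\quad m>r+2(2-\alpha_1-\alpha_2).
\end{equation}
They supported the resistance of the model to outliers by a heuristic argument and by simulations. Chakraborty et al.\ (2019) and Goyal et al.\ (2019) proved propriety for two-component unit-level models. Exact conditions are known in other settings, for example for ordered eigenvalues in a normal hierarchical model (Berger et al., 2005) and for regression with scale mixture errors (Fern\'andez and Steel, 2000).

These propriety results concern one data set at a time. They allow the posterior mass to drift to infinity as a few observations become extreme, which is the failure that the mixture was designed to prevent. We therefore ask for propriety that holds uniformly over all replacements of $k$ observations. This is a posterior version of the finite-sample breakdown point of Donoho and Huber (1983). Related notions of posterior breakdown were studied by Marusic et al.\ (2025) for M-posteriors and by Kadhem (2026) for multi-center trials.

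Two further lines of work are close to ours. Gagnon et al.\ (2020) and Hamura et al.\ (2022, 2024) proved that the posterior in a regression model discards outliers when the error law, or one of its components, has sufficiently heavy tails. Their outliers diverge at a common rate. Here every component is normal with an unknown variance, and outliers with different rates turn out to be decisive. The idea that remote observations can use up the components of a mixture appears in Hennig (2004), for maximum likelihood in location-scale mixtures. In the Bayesian problem, the prior determines how many components each outlier uses up.

In this paper we characterize uniform propriety for every $k$ and every number $K$ of components. The case $k=0$, $K=2$ contains the theorem of Chakraborty et al.\ (2016) and its converse. Most of the work concerns $k\ge1$, for which we know of no earlier result in this model.

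Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:shrink} deals with the shrinkage coefficients, and Section~\ref{sec:two} with the two-component model under several outliers. Section~\ref{sec:disc} is a short discussion. The theorems are proved in the Appendix.

\section{$K$-component normal mixture model}\label{sec:model}

Fix $K\ge1$. We keep the sampling errors in (\ref{fh}) and assume, independently over the areas, that
\begin{equation}\label{model}
v_i\mid z_i,A_1,\dots,A_K\sim N(0,A_{z_i}),\qquad P(z_i=j\mid p)=p_j,\quad j=1,\dots,K.
\end{equation}
The parameters $\beta$, $p$ and $A=(A_1,\dots,A_K)$ have independent priors. The prior of $\beta$ is flat. The prior of $p$ is Dirichlet with positive parameters $\kappa_1,\dots,\kappa_K$, which includes the uniform case. For the variances we take
\begin{equation}\label{prior}
\pi^*(A)=\prod_{j=1}^K g_j(A_j)\,I(0<A_1<\dots<A_K).
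\end{equation}
Here each $g_j$ is positive and measurable, and for some real $\alpha_j$ the function $a^{\alpha_j}g_j(a)$ is bounded away from $0$ and $\infty$ on $a\ge1$. We call $g_j(a)=a^{-\alpha_j}$ the {\em power prior}. Ordered inverse gamma priors, and ordered half-Cauchy priors for the standard deviations, also belong to this class.

Fix a data vector $y^0$ and an integer $k\ge0$. Let $\Y_k$ be the set of $y\in\mathbb{R}^m$ that differ from $y^0$ in at most $k$ coordinates. The posterior is {\em $k$-uniformly proper} if it is proper for every $y\in\Y_k$ and
\begin{equation}\label{unif}
\lim_{M\to\infty}\ \sup_{y\in\Y_k}P(\|\beta\|+A_1>M\mid y)=0 .
\end{equation}
For $k=0$ this is propriety at $y^0$. The larger variances are left out of (\ref{unif}) because they are meant to grow with the outliers.

The design $X=(x_1,\dots,x_m)^T$ enters through
\[
d=\min_{\gamma\ne0}\#\{i:x_i^T\gamma\ne0\}.
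\]
Thus $d\ge1$ if and only if $\rank X=r$, and deleting fewer than $d$ rows leaves rank $r$. For a design of full rank, $d\le m-r+1$, with equality if every $r$ rows are linearly independent.

The prior enters through the partial sums
\[
s_0=0,\qquad s_j=\sum_{l=1}^j(1-\alpha_l),\quad j=1,\dots,K.
\]
Call $j\in\{1,\dots,K\}$ a {\em record} if $s_j<s_l$ for all $1\le l<j$. The index $1$ is always a record. List the records in decreasing order as
\[
J_0>J_1>\dots>J_R=1,
\]
so that $s_{J_0}<s_{J_1}<\dots<s_{J_R}$ and $R\le K-1$.

\begin{thm}\label{main}
Under (\ref{model}) and (\ref{prior}), the posterior is $k$-uniformly proper if and only if
\begin{enumerate}[(a)]
\item $\pi^*$ gives finite mass to bounded sets, and $J_0=K$;
\item $k\le R$;
\item $m>r+k+2s_{J_k}$;
\item $2k<d$.
\end{enumerate}
\end{thm}

The conditions do not involve $y^0$, the $D_i$ or the $\kappa_j$. Under the power prior, the set $\{A_K<M\}$ has mass $M^{s_K}/(s_1\cdots s_K)$ if $s_1,\dots,s_K$ are all positive, and infinite mass otherwise. For this prior, (a) therefore says that $s_K>0$ and $s_K<s_j$ for $1\le j<K$.

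The records have a simple meaning. When one observation becomes extreme, all variances with index above $J_1$ diverge, and the other areas are left with a $J_1$-component model. A second outlier, much smaller than the first, reduces this to $J_2$ components, and so on. Conditions (b) and (c) require a model with a proper posterior to remain after $k$ such steps. The sufficiency part of the theorem shows that, under (d), no other arrangement of the outliers is worse. Condition (d) is the classical limit for regression equivariant procedures in a fixed design (Mizera and M\"uller, 1999; Davies and Gather, 2005).

\begin{cor}\label{cor}
Consider the power prior.
\begin{enumerate}[(i)]
\item For $K=2$, the posterior is proper if and only if $\rank X=r$, $\alpha_2>1$ and (\ref{cdm}) holds. It is $1$-uniformly proper if and only if, in addition, $d\ge3$ and $m>r+3-2\alpha_1$. It is never $2$-uniformly proper.
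\item Let $1\le k<d/2$. The posterior is $k$-uniformly proper for $K=k+1$, $\alpha_1=3/4$ and $\alpha_2=\dots=\alpha_K=1+1/(4K)$. No choice with $K\le k$ has this property.
\end{enumerate}
\end{cor}

Part (i) follows by substitution. In part (ii), $s_j=(K+1-j)/(4K)$, so every index is a record, and (c) holds because $m-r\ge d-1\ge2k$. A finite normal mixture with a noninformative prior can thus attain the equivariant limit $\lfloor(d-1)/2\rfloor$.

An extra component does not always help. For $K=3$ and exponents $(0.3,1,1.3)$ the partial sums are $0.7,0.7,0.4$, so $R=1$ and two outliers can still cause breakdown. For exponents $(0.3,1.1,1.3)$ we have $R=2$.

Bayes estimates and their standard errors require moments. For $0\le k\le R$, put
\[
\lambda_k=m-r-k-2s_{J_k}.
\]

\begin{thm}\label{mom}
Suppose that (a)--(d) hold with $k\ge1$, and let $q>0$. Then
\begin{enumerate}[(i)]
\item $\sup_{y\in\Y_k}E(A_1^{q/2}\mid y)<\infty$ if and only if $q<\lambda_k$;
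\item $\sup_{y\in\Y_k}E(\|\beta\|^q\mid y)<\infty$ if and only if $q<\lambda_k$ and $q\le d-2k$.
\end{enumerate}
\end{thm}

\section{Behavior of the shrinkage coefficients}\label{sec:shrink}

Let $B_i=D_i/(D_i+A_{z_i})$ be the shrinkage coefficient of area $i$. Given $\beta$, $A$, $z$ and $y$, the $\theta_i$ are independent, with
\begin{equation}\label{theta}
\theta_i\sim N\big(y_i-B_i(y_i-x_i^T\beta),\ D_i(1-B_i)\big).
\end{equation}
Let $O$ be a set of outlying areas and $G$ its complement. The {\em $j$-component model} is the one built from $g_1,\dots,g_j$ and $\kappa_1,\dots,\kappa_j$. Write $\Pi_j$ for its posterior distribution of $(\beta,A_1,\theta_G)$ given $y_G$ alone, when that posterior is proper. In particular, $\Pi_1$ is the ordinary Fay-Herriot posterior with the outliers deleted.

\begin{thm}\label{limit}
Suppose that (a)--(d) hold with $k=|O|\ge1$. Fix $y_G$, and let $\min_{i\in O}|y_i|\to\infty$, with no restriction on the relative rates. Then $\Pi_{J_1},\dots,\Pi_{J_k}$ are proper, and the total variation distance from the posterior of $(\beta,A_1,\theta_G)$ to the set of their mixtures tends to zero. For $k=1$ the limit is $\Pi_{J_1}$. Also, $E(\theta_i\mid y)-y_i\to0$ for $i\in O$.
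\end{thm}

For $K=2$ and one outlier, this proves the behavior that Chakraborty et al.\ (2016) anticipated. The next result shows that (b) and (c) decide exactly whether the unaffected areas continue to borrow strength.

\begin{thm}\label{dich}
Suppose that the posterior is proper and $2k<d$.
\begin{enumerate}[(i)]
\item If (b) and (c) hold, there is an $\epsilon>0$ such that $E(B_i\mid y)\ge\epsilon$ whenever $y\in\Y_k$ and $y_i=y_i^0$.
\item Otherwise, there is a sequence in $\Y_k$ along which $A_1\to\infty$ in posterior probability and, for every $i$,
\begin{equation}\label{collapse}
E(B_i\mid y)\to0,\qquad E(\theta_i\mid y)-y_i\to0,\qquad \mathrm{Var}(\theta_i\mid y)\to D_i .
\end{equation}
\end{enumerate}
\end{thm}

\section{Performance of the two-component model}\label{sec:two}

Two outliers can break the two-component model, yet it did well in the simulations of Chakraborty et al.\ (2016) with many outlying areas. The two facts are compatible because outliers of similar size can share a component. The following theorem says how similar they must be.

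\begin{thm}\label{two}
Let $K=2$, let the posterior be proper, and let $2\le k=|O|<d/2$. Fix $y_G$ and $L\ge1$, and put
\[
\Delta=m-r-3+2\alpha_1-(k-1)L .
\]
\begin{enumerate}[(i)]
\item If $\Delta>0$ and $\omega\le|y_i|\le\omega^L$ for all $i\in O$, then the posterior of $(\beta,A_1,\theta_G)$ converges to $\Pi_1$ in total variation as $\omega\to\infty$.
\item If $\Delta<0$, one outlier equals $\omega^L$ and the others equal $\omega$, then as $\omega\to\infty$ we have $A_1\to\infty$ in posterior probability, and (\ref{collapse}) holds for every area.
\end{enumerate}
\end{thm}

For illustration, take $r=2$ and $\alpha_1=0.3$, as in their county poverty application, and suppose that $2k<d$. With $m=3141$ and $k=40$, the critical value of $L$ is about $80$. With $m=20$ and $k=5$, it is $3.9$.

\section{Discussion}\label{sec:disc}

The condition $m>r+2(2-\alpha_1-\alpha_2)$ is the first of a sequence of exact thresholds $m>r+k+2s_{J_k}$, one for each number of arbitrary outliers. Protection against $k$ such outliers needs at least $k+1$ components. With exactly $k+1$, every exponent after the first must exceed one. Theorem~\ref{two} shows that two components remain adequate when the outliers are few relative to $m$ and their logarithms are comparable.

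Our results concern replacement of the direct estimates, with the covariates and sampling variances held fixed. The thresholds are exact for each $m$, but we have not tracked how the constants in the uniform bounds depend on $m$. The boundary case $\Delta=0$ of Theorem~\ref{two} is not treated.

\section*{References}

\begin{enumerate}
\item Berger, J. O., Strawderman, W., and Tang, D. (2005). Posterior propriety and admissibility of hyperpriors in normal hierarchical models. {\it Annals of Statistics}, {\bf 33}, 606-646.
\item Bhadra, D., and Polson, N. G. (2026). Horseshoe priors for spatial small area estimation: regular variation, tail robustness, and deep learning. arXiv:2606.30659.
\item Box, G. E. P., and Tiao, G. C. (1968). A Bayesian approach to some outlier problems. {\it Biometrika}, {\bf 55}, 119-129.
\item Chakraborty, A., Datta, G. S., and Mandal, A. (2016). A two-component normal mixture alternative to the Fay-Herriot model. {\it Statistics in Transition}, {\bf 17}, 67-90. arXiv:1510.04482.
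\item Chakraborty, A., Datta, G. S., and Mandal, A. (2019). Robust hierarchical Bayes small area estimation for the nested error linear regression model. {\it International Statistical Review}, {\bf 87}, S158-S176.
\item Datta, G. S., and Lahiri, P. (1995). Robust hierarchical Bayes estimation of small area characteristics in the presence of covariates and outliers. {\it Journal of Multivariate Analysis}, {\bf 54}, 310-328.
\item Davies, P. L., and Gather, U. (2005). Breakdown and groups (with discussion). {\it Annals of Statistics}, {\bf 33}, 977-1035.
\item Donoho, D. L., and Huber, P. J. (1983). The notion of breakdown point. In {\it A Festschrift for Erich L. Lehmann}, Wadsworth, Belmont, 157-184.
\item Fay, R. E., and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it Journal of the American Statistical Association}, {\bf 74}, 269-277.
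\item Fern\'andez, C., and Steel, M. F. J. (2000). Bayesian regression analysis with scale mixtures of normals. {\it Econometric Theory}, {\bf 16}, 80-101.
\item Gagnon, P., Desgagn\'e, A., and B\'edard, M. (2020). A new Bayesian approach to robustness against outliers in linear regression. {\it Bayesian Analysis}, {\bf 15}, 389-414.
\item Goyal, S., Datta, G. S., and Mandal, A. (2019). A hierarchical Bayes unit-level small area estimation model for normal mixture populations. arXiv:1910.12471.
\item Hamura, Y., Irie, K., and Sugasawa, S. (2022). Log-regularly varying scale mixture of normals for robust regression. {\it Computational Statistics \& Data Analysis}, {\bf 173}, 107517.
\item Hamura, Y., Irie, K., and Sugasawa, S. (2024). Posterior robustness with milder conditions: contamination models revisited. arXiv:2303.00281.
\item Hennig, C. (2004). Breakdown points for maximum likelihood estimators of location-scale mixtures. {\it Annals of Statistics}, {\bf 32}, 1313-1340.
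\item Kadhem, S. K. (2026). Breakdown-resistant hierarchical Bayesian calibration for multi-center clinical trials. arXiv:2610.34997.
\item Marusic, J., Avella Medina, M., and Rush, C. (2025). A theoretical framework for M-posteriors: frequentist guarantees and robustness properties. arXiv:2510.01358.
\item Mizera, I., and M\"uller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. {\it Annals of Statistics}, {\bf 27}, 1164-1177.
\item Tang, X., Ghosh, M., Ha, N. S., and Sedransk, J. (2018). Modeling random effects using global-local shrinkage priors in small area estimation. {\it Journal of the American Statistical Association}, {\bf 113}, 1476-1489.
\end{enumerate}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The letter $C$ denotes a finite positive constant that may change from line to line. It may depend on the model, on $y^0$ and on fixed exponents, but not on $y$ or on the variables of summation. We write $a\asymp b$ for $C^{-1}b\le a\le Cb$. A set used as a subscript selects rows, and $[m]=\{1,\dots,m\}$.

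\subsection*{Reduction of the posterior to a discrete sum}

Put $V_i=D_i+A_{z_i}$ and $V=\mathrm{diag}(V_1,\dots,V_m)$. After $\theta$ and $p$ are integrated out, the posterior density of $(\beta,A,z)$ is proportional to
\begin{equation}\label{joint}
\pi(z)\pi^*(A)|V|^{-1/2}e^{-\Xi^2/2},\qquad \Xi^2=\sum_{i=1}^m\frac{(y_i-x_i^T\beta)^2}{V_i}.
\end{equation}
Here $\pi(z)=\prod_j\kappa_j(\kappa_j+1)\cdots(\kappa_j+n_j-1)$, with $n_j=\#\{i:z_i=j\}$, so $\pi(z)\asymp1$. If $\rank X<r$, the integral over $\beta$ is infinite. Otherwise it is a constant times
\begin{equation}\label{marg}
\pi(z)\pi^*(A)\big(|V|\,|X^TV^{-1}X|\big)^{-1/2}e^{-Q/2},\qquad Q=\min_\beta\Xi^2 .
\end{equation}
For fixed $y$, the factor multiplying $\pi^*(A)$ is bounded away from zero on bounded sets. Hence propriety requires that $\rank X=r$ and that $\pi^*$ give finite mass to bounded sets. We assume both from now on. Since the $g_l$ are positive, the prior of each $j$-component model then also gives finite mass to bounded sets.

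Let $\tau_j$ be the least nonnegative integer with $A_j\le4^{\tau_j}$. We call $c=(\tau,z)$ a {\em configuration}. Let $W(c)$ be the integral of (\ref{marg}) over the corresponding set of $A$, and put $Z=\sum_cW(c)$. For $t=0,1,\dots$, define
\[
j_t=\#\{j:\tau_j\le t\},\qquad S_t=\{i:z_i\le j_t\}=\{i:\tau_{z_i}\le t\}.
\]
For $S\subset[m]$, define
\[
f(S)=m-r-|S|+\rank X_S,\qquad \rho(S)=\min_\beta\|y_S-X_S\beta\|,
\]
with $\rho(\emptyset)=0$. The function $f$ is nonincreasing, $f(\emptyset)=m-r$ and $f([m])=0$. If $X_S$ has rank $r$, then $f(S)=m-|S|$. Finally, put
\begin{equation}\label{H}
H(c)=\sum_{t\ge0}\big\{f(S_t)+2(s_{j_t}-s_K)\big\},\qquad \Gamma(c)=\max_{t\ge0}2^{-t}\rho(S_t).
\end{equation}
The terms of $H$ vanish for $t\ge\tau_K$, and only $\Gamma$ depends on $y$.

\begin{lem}\label{L1}
On each configuration, $Q\asymp\Gamma(c)^2$. Moreover,
\[
C^{-1}2^{-H(c)}e^{-C\Gamma(c)^2}\le W(c)\le C\,2^{-H(c)}e^{-\Gamma(c)^2/C}.
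\]
\end{lem}

{\it Proof.} The $\pi^*$-mass of the set of $A$ with given $\tau$ factors over the blocks of indices with equal $\tau_j$. A block with value zero contributes one of finitely many positive constants. A block with value $t\ge1$ contributes an amount of order $\prod4^{(1-\alpha_j)t}$, the product being over the block. Since $\tau_j=\sum_tI(j>j_t)$, the mass is of order
\[
\prod_j4^{(1-\alpha_j)\tau_j}=2^{-2\sum_t(s_{j_t}-s_K)}.
\]

Put $u_i=\tau_{z_i}$, so that $V_i\asymp4^{u_i}$. Call a set $\mathcal B$ of $r$ indices a basis if $X_{\mathcal B}$ is nonsingular. The Cauchy-Binet formula gives
\[
|V|\,|X^TV^{-1}X|=\sum_{\mathcal B}(\det X_{\mathcal B})^2\prod_{i\notin\mathcal B}V_i\asymp\max_{\mathcal B}4^{\sum_{i\notin\mathcal B}u_i},
\]
where $\mathcal B$ runs over the bases. For each basis,
\[
\sum_{i\notin\mathcal B}u_i=\sum_t\big(m-r-|S_t|+|\mathcal B\cap S_t|\big)\le\sum_tf(S_t).
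\]
Choose a maximal independent set of rows in $S_0$, extend it to one in $S_1$, and so on. The resulting basis $\mathcal B^*$ has $|\mathcal B^*\cap S_t|=\rank X_{S_t}$ for all $t$, so it gives equality. The determinant factor in (\ref{marg}) is therefore of order $2^{-\sum_tf(S_t)}$.

Keeping only the terms with $i\in S_t$ gives $Q\ge C^{-1}4^{-t}\rho(S_t)^2$ for every $t$. For the reverse bound, let $\beta^*=X_{\mathcal B^*}^{-1}y_{\mathcal B^*}$. Fix $i$ and put $t=u_i$. Then $x_i$ is a linear combination of the rows in $\mathcal B^*\cap S_t$. Hence $y_i-x_i^T\beta^*$ is a linear function of $y_{S_t}$ that vanishes on the column space of $X_{S_t}$. Only finitely many such functions occur, so $|y_i-x_i^T\beta^*|\le C\rho(S_t)\le C2^{u_i}\Gamma(c)$. Thus $Q\le C\Gamma(c)^2$, and the bounds on $W$ follow. $\square$

\begin{lem}\label{L2}
Let $c+n$ be obtained from $c$ by adding the integer $n\ge0$ to every $\tau_j$. Suppose that $\Phi\ge0$ satisfies $\Phi(c+n)=2^{qn}\Phi(c)$ for some real $q$. Then, for every $N\ge0$,
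\[
\sum_cW(c)\{1+\Gamma(c)\}^N\Phi(c)\le C\sum_{c:\,\Gamma(c)\le1}2^{-H(c)}\Phi(c).
\]
\end{lem}

{\it Proof.} We have $\Gamma(c+n)=2^{-n}\Gamma(c)$ and $H(c+n)=H(c)+n(m-r-2s_K)$. Given $c$, take the least $n\ge0$ with $\Gamma(c)\le2^n$. Then $\Gamma(c+n)\le1$, and $\Gamma(c)>2^{n-1}$ if $n\ge1$. By Lemma~\ref{L1}, the term of $c$ on the left is at most
\[
C\,2^{Cn}e^{-4^n/C}\,2^{-H(c+n)}\Phi(c+n).
\]
For fixed $n$ the map $c\mapsto c+n$ is one-to-one, and $\sum_n2^{Cn}e^{-4^n/C}<\infty$. $\square$

\subsection*{Proof of Theorem~\ref{main} for $k=0$}

The two lemmas give
\begin{equation}\label{Z}
Z\asymp\sum_{c:\,\Gamma(c)\le1}2^{-H(c)}.
\end{equation}
Since $S_t=\emptyset$ for $t<\tau_1$ and $f\ge0$,
\[
H(c)\ge(m-r-2s_K)\tau_1+2\sum_{j=1}^{K-1}(s_j-s_K)(\tau_{j+1}-\tau_j).
\]
Equality holds if all $z_i=1$. In that case $\Gamma(c)=2^{-\tau_1}\rho([m])$, which is at most one for large $\tau_1$. The variables $\tau_1$ and $\tau_{j+1}-\tau_j$ range freely over the nonnegative integers. Hence $Z<\infty$ if and only if $m>r+2s_K$ and $s_j>s_K$ for $1\le j<K$. With the two requirements found after (\ref{marg}), these are (a)--(d) for $k=0$. $\square$

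Propriety thus does not depend on $y$, and we assume it in the rest of the Appendix. Given $(A,z)$, the variable $\Xi^2-Q$ has the $\chi^2_r$ distribution. Lemma~\ref{L1}, Lemma~\ref{L2} with $\Phi=1$, and (\ref{Z}) therefore give, for every $N\ge0$,
\begin{equation}\label{resid}
E(\Xi^N\mid A,z,y)\le C(1+\Gamma)^N,\qquad \sup_{y\in\mathbb{R}^m}E(\Gamma^N+\Xi^N\mid y)<\infty .
\end{equation}
Since $B_i^2(y_i-x_i^T\beta)^2\le D_iB_i\Xi^2$ and $B_i\le1$, the Cauchy-Schwarz inequality, (\ref{theta}) and (\ref{resid}) show that, along any sequence of data vectors,
\begin{equation}\label{Bzero}
\mbox{if $B_i\to0$ in posterior probability, then (\ref{collapse}) holds for area $i$.}
\end{equation}

\subsection*{Proof of sufficiency in Theorem~\ref{main} for $k\ge1$}

Let $1\le k<d/2$ and $y\in\Y_k$. Choose a set $G$ of $m-k$ areas with $y_G=y_G^0$, and let $O$ be its complement. Then $\rank X_G=r$ and $f(G)=k$. For every $S\subset[m]$,
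\begin{align}
\rank X_{S\cap G}=r\quad&\Longrightarrow\quad\|y_{S\cup G}\|\le C\{1+\rho(S)\},\label{full}\\
\rank X_{S\cap G}<r\quad&\Longrightarrow\quad f(S)\ge d-k.\label{def}
\end{align}
For (\ref{full}), let $\hat\beta$ attain $\rho(S)$. Then $\|X_{S\cap G}\hat\beta\|\le\|y^0\|+\rho(S)$, which bounds $\hat\beta$ and hence $y_S$. For (\ref{def}), take $\gamma\ne0$ with $X_{S\cap G}\gamma=0$. At least $d-k$ indices in $G$ have $x_i^T\gamma\ne0$, and none of them is in $S$. Delete exactly $d-k$ of them from $[m]$. The remaining set contains $S$, and it has rank $r$ because $d-k<d$. Its $f$-value is $d-k$, and (\ref{def}) follows by monotonicity.

Let $T=T(c)$ be the first $t$ with $\rank X_{S_t\cap G}=r$, so that $\tau_1\le T\le\tau_K$. For $i\in S_T\cap G$ we have $|x_i^T\beta|\le|y_i^0|+C2^T\Xi$. Hence
\begin{equation}\label{beta}
\|\beta\|\le C\,2^T(1+\Xi).
\end{equation}
The next lemma is the main step. It does not assume that $\lambda_k$ is positive.

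\begin{lem}\label{L3}
Let $1\le k\le R$ and $2k<d$. Let $\delta>0$ be the minimum of $s_l-s_J$ over all records $J$ and all $1\le l<J$. Then, for every real $q<\lambda_k$ and every $N\ge0$,
\[
\sup_{y\in\Y_k}E\Big[(1+\Gamma)^N\,2^{\,q\tau_1+(d-2k)(T-\tau_1)+\delta(\tau_{J_k}-\tau_1)}\Bigm|y\Big]<\infty .
\]
\end{lem}

{\it Proof.} Let $\Phi(c)$ be the power of $2$ in the statement. By Lemma~\ref{L2}, it is enough to prove that $\sum_{\Gamma(c)\le1}2^{-H(c)}\Phi(c)\le CZ$. To each $c$ with $\Gamma(c)\le1$ we attach a configuration $c'$ in which all areas of $G$ have bounded variance.

{\it Step 1: construction.} Put
\[
S_t'=\begin{cases}G,&t<T,\\ S_t\cup G,&t\ge T,\end{cases}\qquad h_t=m-|S_t'|,\qquad j_t'=\max(j_t,J_{h_t}).
\]
This is well defined because $h_t\le k\le R$. The sequences $S'_t$ and $j'_t$ are nondecreasing, and they eventually equal $[m]$ and $K$.

Note that $S_t'$ is a function of $S_t$. If $S_t'\ne S_{t-1}'$, then $S_t\ne S_{t-1}$, so $j_t>j_{t-1}$. In that case also $h_t<h_{t-1}$, so $J_{h_t}>J_{h_{t-1}}$. Thus $j'_t$ increases strictly whenever $S'_t$ changes.

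Define $\tau_j'=\min\{t:j_t'\ge j\}$, and let $z_i'$ be the value of $j_t'$ at the first $t$ with $i\in S_t'$. By the strict increase just shown, $\{i:z_i'\le j_t'\}=S_t'$. Hence $c'=(\tau',z')$ is a configuration whose associated sequences are $j_t'$ and $S_t'$. We have $\rho(S'_t)\le\|y^0\|$ for $t<T$, and $\rho(S'_t)\le C2^t$ for $t\ge T$ by (\ref{full}). So $\Gamma(c')\le C$, and Lemma~\ref{L1} gives
\begin{equation}\label{image}
2^{-H(c')}\le CW(c').
\end{equation}

{\it Step 2: decrease in $H$.} The $t$th term of $H(c)-H(c')$ is
\[
f(S_t)-f(S_t')+2(s_{j_t}-s_{j_t'}).
\]
For $t<\tau_1$ we have $S_t=\emptyset$, $j_t=0$, $S_t'=G$ and $j_t'=J_k$, so this term equals $\lambda_k$. For $\tau_1\le t<T$, (\ref{def}) gives $f(S_t)-f(S_t')\ge d-2k$. For $t\ge T$, monotonicity gives $f(S_t)-f(S_t')\ge0$.

Let $\ell$ be the number of $t\ge\tau_1$ with $j_t'\ne j_t$. At each such $t$, the index $j_t'$ is a record and $j_t'>j_t\ge1$, so $s_{j_t}-s_{j_t'}\ge\delta$. Therefore
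\[
H(c)-H(c')\ge\lambda_k\tau_1+(d-2k)(T-\tau_1)+2\delta\ell .
\]
For $\tau_1\le t<\tau_{J_k}$ we have $j_t<J_k\le j_t'$, so $\tau_{J_k}-\tau_1\le\ell$. It follows that
\begin{equation}\label{gain}
2^{-H(c)}\Phi(c)\le2^{-H(c')}\,2^{-(\lambda_k-q)\tau_1-\delta\ell}.
\end{equation}

{\it Step 3: counting.} Fix $c'$, $\tau_1=a$ and $\ell$. Since $j_t'\ge j_t$, we have $\tau_j\ge\max(\tau_j',a)$. Every $t$ with $\max(\tau_j',a)\le t<\tau_j$ satisfies $j_t<j\le j_t'$, so it is counted in $\ell$. Thus each $\tau_j$ has at most $\ell+1$ possible values, and at most $K^m(\ell+1)^K$ configurations $c$ give this triple. By (\ref{image}) and (\ref{gain}),
\[
\sum_{\Gamma(c)\le1}2^{-H(c)}\Phi(c)\le C\sum_{c'}W(c')\sum_{a,\ell\ge0}K^m(\ell+1)^K2^{-(\lambda_k-q)a-\delta\ell}\le CZ.\qquad\square
\]

Under (a)--(d) we may take $0<q<\lambda_k$. The lemma then shows that $\tau_1$, $T$ and $\tau_{J_k}$ are bounded in posterior probability, uniformly over $\Y_k$. By (\ref{resid}) and (\ref{beta}),
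\begin{equation}\label{tight}
\lim_{M\to\infty}\ \sup_{y\in\Y_k}P(\|\beta\|+A_{J_k}>M\mid y)=0 .
\end{equation}
This implies (\ref{unif}). $\square$

\subsection*{Proof of Theorem~\ref{limit}}

The next lemma assumes only propriety. Let $O$ and its complement $G$ be nonempty, fix $y_G$, and take a sequence of data vectors with $\min_{i\in O}|y_i|\to\infty$. Pass to a subsequence along which the posterior law of $(\|\beta\|,A_1,\dots,A_K)$ converges weakly on the compact space $[0,\infty]^{K+1}$, to $P_\infty$ say. With the convention $A_{K+1}=\infty$, put
\[
w_j=P_\infty(\|\beta\|<\infty,\ A_j<\infty,\ A_{j+1}=\infty),\qquad j=1,\dots,K.
\]
Then $\sum_jw_j=P_\infty(\|\beta\|+A_1<\infty)$.

\begin{lem}\label{L4}
If $w_j>0$, then $j<K$ and the $j$-component posterior given $y_G$ is proper. If $\sum_jw_j=1$, then the posterior of $(\beta,A_1,\theta_G)$ converges along the subsequence to $\sum_{j:\,w_j>0}w_j\Pi_j$ in total variation.
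\end{lem}

{\it Proof.} For $M\ge1$, the events $F_j(M)=\{\|\beta\|\le M,\ A_j\le M,\ A_{j+1}>e^{M^3}\}$ are disjoint. As $M\to\infty$, the indicators of the corresponding open and closed sets converge pointwise to the indicator of the event defining $w_j$. By the portmanteau theorem,
\begin{equation}\label{wj}
\lim_{M\to\infty}\limsup\big|P\{F_j(M)\mid y\}-w_j\big|=0,
\end{equation}
where the inner limit is along the subsequence. Let $E_j(M)\subset F_j(M)$ be the intersection of
\begin{align*}
U_j(M)&=\{\|\beta\|\le M,\ A_j\le M,\ z_i\le j\mbox{ for all }i\in G\},\\
U_j'(M)&=\{A_{j+1}>e^{M^3},\ z_i>j\mbox{ and }y_i^2\le MV_i\mbox{ for all }i\in O\}.
\end{align*}

We first check that (\ref{wj}) holds with $E_j$ in place of $F_j$. Work on $F_j(M)$. For $i\in G$, (\ref{joint}) shows that the conditional odds of $z_i>j$ against $z_i=1$, given $\beta$, $A$ and the other labels, are at most $CM^{1/2}\exp(CM^2-M^3/2)$. This bound tends to zero as $M\to\infty$. For $i\in O$, far enough along the sequence, $y_i^2/V_i\le4\Xi^2$, and $y_i^2\le MV_i$ forces $z_i>j$. By (\ref{resid}), the requirements on $O$ then fail with probability at most $C/M$. This proves the claim. Since $E_K(M)$ is empty, $w_K=0$.

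Now let $j<K$. Let $\nu_j$ be the unnormalized posterior measure of $\xi_j=(\beta,A_1,\dots,A_j,z_G)$ in the $j$-component model given $y_G$. We have $0<\nu_j\{U_j(M)\}<\infty$. On $E_j(M)$, for $i\in O$,
\[
\frac{|(y_i-x_i^T\beta)^2-y_i^2|}{V_i}\le\frac{CM(M|y_i|+M^2)}{y_i^2}\to0 .
\]
On this event $\pi(z)$ is a product of a function of $z_G$ and a function of $z_O$, and the constraint $A_j<A_{j+1}$ is automatic. Hence, uniformly on $E_j(M)$, (\ref{joint}) equals $1+o(1)$ times the density of $\nu_j$ times a function of $(A_{j+1},\dots,A_K,z_O,y_O)$. The event $U_j(M)$ involves only $\xi_j$, and $U'_j(M)$ involves only the other variables. So the measure $P\{\xi_j\in\cdot\,,\,E_j(M)\mid y\}$ is within $o(1)$ in total variation of
\begin{equation}\label{piece}
P\{E_j(M)\mid y\}\ \nu_j\{\,\cdot\mid U_j(M)\}.
\end{equation}
In particular, for $1\le M_0<M$,
\[
P\{E_j(M)\mid y\}\le\frac{\nu_j\{U_j(M_0)\}}{\nu_j\{U_j(M)\}}+P\{M_0\le\max(\|\beta\|,A_j)\le M\mid y\}+o(1).
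\]
Suppose that $\nu_j$ is infinite. Pass to the limit along the sequence, and then let $M\to\infty$. This gives $w_j\le P_\infty\{M_0\le\max(\|\beta\|,A_j)<\infty\}$. Letting $M_0\to\infty$ gives $w_j=0$, which proves the first assertion.

If $\nu_j$ is finite, then $\nu_j\{\cdot\mid U_j(M)\}$ converges in total variation to its normalization as $M\to\infty$. By (\ref{theta}), the conditional law of $\theta_G$ on $E_j(M)$ is the same function of $\xi_j$ as in the $j$-component model. If $\sum_jw_j=1$, the probability outside $\bigcup_jE_j(M)$ vanishes in the double limit. Summing (\ref{piece}) over $j$ proves the second assertion. $\square$

Under the hypotheses of Theorem~\ref{limit}, $\rank X_G=r$ and $m-k>r+2s_{J_h}$ for $1\le h\le k$. So $\Pi_{J_1},\dots,\Pi_{J_k}$ are proper, by the case $k=0$ of Theorem~\ref{main}. Apply (\ref{tight}) with $y_G^0=y_G$. It gives $\sum_jw_j=1$ and $w_j=0$ for $j<J_k$. By Lemma~\ref{L4} and the case $k=0$, any $j$ with $w_j>0$ is a record below $K$. Thus every sequence has a subsequence along which the posterior converges to a mixture of $\Pi_{J_1},\dots,\Pi_{J_k}$, and the stated distance tends to zero. For $i\in O$, $V_i\ge(y_i-x_i^T\beta)^2/\Xi^2\to\infty$ in posterior probability, so (\ref{Bzero}) applies. $\square$

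\subsection*{Proof of Theorem~\ref{dich} and of necessity in Theorem~\ref{main}}

For part (i), use (\ref{unif}) to choose $M$ with $P(\|\beta\|+A_1\le M\mid y)\ge1/2$ on $\Y_k$. On this event, if $y_i=y_i^0$, the density of $y_i$ under component $1$ is bounded below. Its density under any component is at most $(2\pi D_i)^{-1/2}$. So the conditional probability of $z_i=1$ is bounded below, and $z_i=1$ gives $B_i\ge D_i/(D_i+M)$.

For part (ii), by (\ref{Bzero}) it is enough to make $A_1\to\infty$ in posterior probability. We use induction on $k$, over all models at once. Propriety implies (b) and (c) for $k=0$, so $k\ge1$ and $d\ge3$. Put $O=\{m\}$ and $G=\{1,\dots,m-1\}$.

{\it Case 1: (b) or (c) already fails for one outlier.} Fix $y_G=y_G^0$ and let $y_m\to\infty$. Suppose that a $j$-component posterior given $y_G$ were proper for some $j<K$. Then $j$ would be a record, so $R\ge1$ and $m-1>r+2s_j\ge r+2s_{J_1}$, contrary to the assumption. By Lemma~\ref{L4}, all $w_j$ vanish. Hence, along a subsequence, $P(A_1\le M,\ \|\beta\|\le M'\mid y)\to0$ for all $M$ and $M'$.

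If $K=1$, then $T=\tau_1$. If $K\ge2$, then $R\ge1$, and Lemma~\ref{L3} applies with one outlier and any $q<\lambda_1$. In both cases $E\{2^TI(A_1\le M)\mid y\}$ is bounded in $y_m$ for fixed $M$. By (\ref{resid}) and (\ref{beta}), $P(A_1\le M,\ \|\beta\|>M'\mid y)\to0$ as $M'\to\infty$, uniformly in $y_m$. Thus $P(A_1\le M\mid y)\to0$ along the subsequence.

{\it Case 2: (b) and (c) hold for one outlier.} Then $k\ge2$. Call the $J_1$-component model on the areas in $G$ the {\em reduced model}. By Theorem~\ref{limit} with one outlier, its posterior is proper and, for every $y_G$, it is the total variation limit of the posterior of $(\beta,A_1)$ as $y_m\to\infty$. Marking its quantities with a tilde, we have
\begin{equation}\label{red}
\tilde R=R-1,\qquad \tilde J_h=J_{h+1},\qquad \tilde\lambda_h=\lambda_{h+1},\qquad \tilde d\ge d-1 .
\end{equation}
So the reduced model satisfies (d) for $k-1$ and violates (b) or (c) for $k-1$. By induction there are vectors $y_G^{(n)}$, differing from $y_G^0$ in at most $k-1$ coordinates, along which $A_1\to\infty$ under its posterior. Choose $y_m^{(n)}$ so large that the total variation distance just mentioned is at most $1/n$. The vectors $(y_G^{(n)},y_m^{(n)})$ lie in $\Y_k$ and have the required property. This proves Theorem~\ref{dich}.

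Now suppose that the posterior is $k$-uniformly proper. The case $k=0$ gives (a). For (d) we use the usual equivariance argument. If $d\le2k$, there is a $\gamma\ne0$ with $X\gamma=a+a'$, where $a$ and $a'$ each have at most $k$ nonzero coordinates. The vectors $y^0+\omega a$ and $y^0-\omega a'$ lie in $\Y_k$ and differ by $\omega X\gamma$. Their posteriors for $\beta$ therefore differ by a translation through $\omega\gamma$. As $\omega\to\infty$, this contradicts (\ref{unif}). So (d) holds, and Theorem~\ref{dich}(ii) then gives (b) and (c). This completes the proof of Theorem~\ref{main}. $\square$

\subsection*{Proof of Theorem~\ref{mom}}

We have $A_1^{q/2}\le2^{q\tau_1}$. By (\ref{resid}) and (\ref{beta}), $E(\|\beta\|^q\mid A,z,y)\le C2^{qT}(1+\Gamma)^q$. If $q\le d-2k$, then $qT\le q\tau_1+(d-2k)(T-\tau_1)$. Lemma~\ref{L3} now gives sufficiency in both parts.

{\it Necessity of $q<\lambda_k$.} Given $(A,z)$, the vector $\beta$ is normal with covariance matrix at least $A_1(X^TX)^{-1}$. Hence $E(\|\beta\|^q\mid y)\ge C^{-1}E(A_1^{q/2}\mid y)$, and it is enough to treat (i). A bound on $E(A_1^{q/2}\mid y)$ over $\Y_k$ passes, by Theorem~\ref{limit} and Fatou's lemma, to the reduced model with $k-1$ replacements. By (\ref{red}), that model satisfies (a)--(d) for $k-1$. After $k$ such steps, the moment is finite in the $J_k$-component model on $m-k$ areas. In that model, take all $z_i=1$ and all $\tau_j=n$. This configuration has $H=n\lambda_k$, and $\Gamma\le1$ for large $n$. By Lemma~\ref{L1}, $\sum_n2^{(q-\lambda_k)n}<\infty$, so $q<\lambda_k$.

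{\it Necessity of $q\le d-2k$.} Choose $\gamma\ne0$ such that $\Lambda=\{i:x_i^T\gamma\ne0\}$ has $d$ elements, and choose $O\subset\Lambda$ with $|O|=k$. Put $y_i=y_i^0+2^nx_i^T\gamma$ for $i\in O$, and $y_G=y_G^0$. Let $b=2(s_{J_1}-s_K)>0$, and note that $s_{J_1}=\min_{1\le j<K}s_j$.

Consider a configuration with $\Gamma\le1$, and let $t<n-C$, where $C$ is large enough. By (\ref{full}), either $t<T$ or $S_t\subset G$. In both cases $f(S_t)\ge k$, using (\ref{def}) in the first, and so $j_t<K$. If $j_t\ge1$, the $t$th term of $H$ is at least $k+b$. If $j_t=0$, it equals $m-r-2s_K$, which exceeds $k+b$ by (c). Every other term with $t<\tau_K$ is at least $\min(\lambda_0,b)>0$. At most $K^m(u+1)^K$ configurations have $\tau_K=u$. Hence (\ref{Z}) gives
\[
Z\le Cn^{K+1}2^{-(k+b)n}.
\]

Now take $\tau_j=0$ for $j\le J_1$ and $\tau_j=n$ for $j>J_1$. Take $z_i=K$ on $\Lambda\setminus O$ and $z_i=1$ elsewhere. The complement of $\Lambda\setminus O$ has rank $r$, so $H=(d-k+b)n$. The vector $y-2^nX\gamma$ agrees with $y^0$ on that complement and has norm at most $C2^n$, so $\Gamma\le C$. This configuration therefore has posterior probability at least $C^{-1}n^{-K-1}2^{-(d-2k)n}$. On it, $\|\beta-2^n\gamma\|\le C(1+\Xi)$, and $\Xi$ has bounded conditional moments by (\ref{resid}). For large $n$,
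\[
E(\|\beta\|^q\mid y)\ge C^{-1}n^{-K-1}2^{(q-d+2k)n},
\]
which is unbounded if $q>d-2k$. $\square$

\subsection*{Proof of Theorem~\ref{two}}

Take $y_G^0=y_G$. Put $b=2(\alpha_2-1)>0$ and $\lambda=m-r-k-2s_1$, so that $\Delta=\lambda-(k-1)(L-1)$. Put $t_0=\log_2\omega$ and $t_1=\log_2\max_{i\in O}|y_i|$, so that $t_0\le t_1\le Lt_0$. With $S=\{i:z_i=1\}$, (\ref{H}) becomes
\[
H=(\lambda+k+b)\tau_1+\{f(S)+b\}(\tau_2-\tau_1).
\]
By (\ref{resid}), it is enough to consider configurations with $\Gamma\le\Gamma_0$, for an arbitrary fixed $\Gamma_0$. The constants below may depend on $\Gamma_0$. By (\ref{full}), these configurations have $\tau_2\ge t_1-C$.

Call a configuration {\em absorbing} if $\rank X_{S\cap G}=r$ and $S$ meets $O$. Then $\tau_1\ge t_0-C$, by (\ref{full}). In a non-absorbing configuration, either $S\subset G$ and $T=\tau_1$, or $T=\tau_2$ and $f(S)\ge d-k\ge k+1$. In both cases,
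\begin{equation}\label{nonabs}
H\ge\lambda\tau_1+(T-\tau_1)+(k+b)\tau_2 .
\end{equation}

(i) Here $\lambda\ge\Delta>0$. The configuration with $\tau=(0,\lceil t_1\rceil)$ and $S=G$ has $\Gamma\le C$, so $Z\ge C^{-1}2^{-(k+b)t_1}$. With $\epsilon=\min(\lambda/2,1)$, we have $\lambda\tau_1+T-\tau_1\ge\lambda\tau_1/2+\epsilon T$. By (\ref{nonabs}), the non-absorbing configurations with $T>M$ have posterior probability at most $C2^{-\epsilon M}$.

An absorbing configuration with $S\ne[m]$ has $f(S)\ge1$, so $H\ge(\lambda+k-1)\tau_1+(1+b)\tau_2$. These configurations have probability at most
\[
C\,2^{-(\lambda+k-1)t_0+(k-1)t_1}\le C\,2^{-\Delta t_0}\to0 .
\]
Those with $S=[m]$ have $\tau_1\ge t_1-C$, and their probability is at most $C2^{-\lambda t_1}\to0$. Thus $T$ is bounded in posterior probability as $\omega\to\infty$. By (\ref{resid}), (\ref{beta}) and $\tau_1\le T$, so is $\|\beta\|+A_1$. Lemma~\ref{L4} gives $w_1=1$ for every subsequential limit, which proves (i).

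(ii) Here $t_1=Lt_0$. Take $\tau=(\lceil t_0\rceil,\lceil t_1\rceil)$, and let $S$ omit only the designated outlier $\omega^L$. Then $\Gamma\le C$ and $H\le(k+b)t_1+\Delta t_0+C$, so $Z\ge C^{-1}2^{-(k+b)t_1-\Delta t_0}$. Fix $M$. For large $\omega$, every configuration with $\Gamma\le\Gamma_0$ and $\tau_1\le M$ is non-absorbing. By (\ref{nonabs}), their total weight is at most $C_M2^{-(k+b)t_1}$, where $C_M$ does not depend on $\omega$. Their posterior probability is therefore $O(2^{\Delta t_0})$, which tends to zero. Hence $A_1\to\infty$ in posterior probability, and (\ref{Bzero}) completes the proof. $\square$

\end{document}
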